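# On the Generalization of Redundancy Reduction in Energy-based Models: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint-embedding energy-based models avoid collapse by decorrelating their $D$ learned features on the training set. We determine how many examples are needed for this decorrelation to persist on new data. Let each feature be bounded and chosen from a class of capacity $d$. Estimating the correlations one at a time calls for about $dD$ examples. We prove that $d\sqrt D+D$ examples suffice, up to logarithmic factors, and that this order is necessary. The reason is a uniform bound in which the redundancy $\rho$ of the features multiplies the capacity: with $m$ examples, their second moments are estimated with root-mean-square error $\tilde O(\sqrt{\rho d/m}+d/m+1/\sqrt m)$. It follows that, for $D\le d^2$, the minimax excess risk of the normalized redundancy-reduction objective is $\tilde\Theta(D^{1/4}\sqrt{d/m})$. Finally, we show that a polynomial factor in $D$ is needed even to exclude dimensional collapse. With $dD^{1/5}$ examples, an embedding can be nearly white on the sample while half of its population eigenvalues are nearly zero.

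## 1 Introduction

An energy-based model (EBM) scores a configuration $z=(x,y)$ by an energy that should be low when $x$ and $y$ are compatible [1]. In implicit regression, the energy compares the outputs of two inner models:

$$E(x,y)=\tfrac12\big\|W_1\Phi^{(1)}(x)-W_2\Phi^{(2)}(y)\big\|_2^2 .$$

Minimizing this energy alone leads to constant outputs. Barlow Twins [2] and VICReg [3] prevent this by penalizing correlations between features, and a similar penalty has been used against overfitting [4]. The penalty is computed on the training set, so it can itself be overfitted.

Formally, let $\Phi=(\phi_1,\dots,\phi_D)$ collect all the features, each taken from a class $\mathcal F$ of functions with values in $[-1,1]$. For i.i.d. examples $z_1,\dots,z_m$, put

$$\Sigma=\mathbb E\,\Phi(z)\Phi(z)^{\top},\qquad \hat\Sigma=\frac1m\sum_{j=1}^m\Phi(z_j)\Phi(z_j)^{\top}.$$

The energy above is a quadratic form $\Phi^\top W\Phi$, whose generalization gap is $\langle W,\Sigma-\hat\Sigma\rangle$. Thus $\|\hat\Sigma-\Sigma\|_F$ is the largest gap among quadratic energies with $\|W\|_F\le1$. It also controls the gap of the penalty $\|\Sigma-I\|_F^2$. We bound it in terms of the following quantity.

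**Definition 1 (redundancy).** The redundancy of $\Phi$ is $\rho=\|\Sigma\|_F/D$. Its empirical redundancy is $\hat\rho=\|\hat\Sigma\|_F/D$.

For $\pm1$-valued features, $\rho$ ranges from $D^{-1/2}$ when they are orthogonal to $1$ when they are identical.

Laakom, Raitoharju, Iosifidis and Gabbouj [5] argued that diverse features improve the generalization of EBMs. They proved bounds for scalar inner models and pointed to guarantees for self-supervised redundancy reduction as a goal. For the spectral contrastive loss, which is equivalent to such an objective, HaoChen et al. [6] bound the excess risk by order $D^2$ times the Rademacher complexity of one feature. The same coordinatewise contraction appears in recent work on joint-embedding world models [7]. A collapsed embedding is suboptimal by order $D$, so this bound becomes informative at about $dD^2$ examples, where $d$ is the capacity of $\mathcal F$.

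An elementary argument does better. Every entry of $\Sigma$ is estimated to within about $\sqrt{d/m}$, so $m\gg dD$ gives $\|\hat\Sigma-\Sigma\|_F^2\ll D$. This is also the number of degrees of freedom in $D$ separately chosen features. We are not aware of an earlier bound below this threshold for general feature classes.

We show that the threshold is not the true one. Our contributions are as follows.

- We prove a uniform bound on $\|\hat\Sigma-\Sigma\|_F$ in which $d$ is replaced by $\rho d$, and we show that it is tight up to logarithms (Theorems 1 and 2). Decorrelation therefore generalizes from $\tilde O(d\sqrt D+D)$ examples.
- We show that $\tilde O(d+D)$ examples do not exclude dimensional collapse (Theorem 3). The construction comes from private information retrieval.
- For $D\le d^2$, we reduce the factor $D^2$ in the excess spectral contrastive loss to $D^{5/4}$. No learner that selects its features from $\mathcal F$ achieves a smaller exponent (Theorems 4 and 5).

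## 2 PAC-learning of EBMs With $\rho$-redundancy

Throughout, $m\ge3$ and logarithms are natural. The letters $C,c>0$ denote universal constants that may change from line to line. We take $\mathcal F$ countable to avoid questions of measurability.

**Definition 2 (capacity).** The class $\mathcal F$ has capacity $d\ge1$ on $n$ points if, for every $\gamma\in(0,1]$, its restriction to any $n$ points has a sup-norm $\gamma$-cover of size at most $\exp(d/\gamma^2)$.

A finite class has capacity $\max\{1,\log|\mathcal F|\}$. A class of pseudo-dimension $p\ge 1$ has capacity $Cp\log n$. Every class has capacity

$$C\,(1+n\bar{\mathcal R}_n^2)\log^2 n,$$

where $\bar{\mathcal R}_n$ is its largest empirical Rademacher complexity on $n$ points. Indeed, on $n$ points the fat-shattering dimension satisfies $\mathrm{fat}_\gamma\le Cn\bar{\mathcal R}_n^2/\gamma^2$ [8], and the log covering number is at most $C(1+\mathrm{fat}_{c\gamma})\log^2(n/\gamma)$ [9]. For $\gamma<1/n$, a coordinate grid suffices. Our results therefore cover norm-bounded networks as well as parametric classes.

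For a confidence level $\delta\in(0,1)$, we write

$$\kappa=\frac{d\log^5m+\log(1/\delta)}{m},\qquad \varepsilon=\kappa\sqrt D+\frac{D\log^3m}{m}. \tag{1}$$

Proofs are collected in the supplementary material.

### 2.1 Quadratic Energies

The main idea is that a quadratic form in $D$ features can be approximated, as accurately as we need, from about $1/\rho$ of them. For decorrelated features this is $\sqrt D$.

Fix $2m$ points on which $\mathcal F$ has the covers of Definition 2. We identify functions with vectors in $\mathbb R^{2m}$. Let $Q$ denote the average over the points, let $\|v\|_Q^2=Qv^2$, and let $S=\lceil\log_2m\rceil$.

**Lemma 1.** Let $\Phi$ take values in $[-1,1]^D$, and let $a$ be a symmetric matrix with $\|a\|_F\le D$. Define

$$f=\frac{\Phi^\top a\Phi}{D^2},\qquad g=\frac{\|a\Phi\|_2}{D^{3/2}},\qquad r=\frac{\|Q\Phi\Phi^\top\|_F}{D}.$$

Then $|f|\le1$, $\ Q|f|\le r$, and $Qg^2\le r$.

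A *code* is a countable set of words, each with a length and a decoded vector in $\mathbb R^{2m}$, such that $\sum e^{-\mathrm{len}}\le1$. We use the same symbol for a word and its vector. The codes below depend only on $\mathcal F$ and the $2m$ points.

**Lemma 2.** There is a code in which every $\phi\in\mathcal F$ has a random word $U$ with the following properties. Its mean $\bar\phi=\mathbb EU$ lies in $[-1,1]^{2m}$ and satisfies $\|\bar\phi-\phi\|_\infty\le1/m$. Moreover, $\mathbb EU^2\le3S$ at every point, and $\mathbb E\,\mathrm{len}(U)\le7dS$.

**Lemma 3.** For each $t=2^{-j}$, $0\le j\le S$, there are codes $\mathcal A_j,\mathcal B_j$ with the following property. Take any $D$, any $\Phi\in\mathcal F^D$, and any symmetric $a$ with $\|a\|_F\le D$. Define $f$ and $r$ as in Lemma 1 from $\bar\Phi=(\bar\phi_1,\dots,\bar\phi_D)$. Then there are random words $G_j\in\mathcal A_j$ and $F_j\in\mathcal B_j$, of expected length at most $CS^3(d/t+1/t^2)$, such that

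$$\mathbb EG_j=f,\qquad \mathbb E\|G_j-f\|_Q^2\le t^2+tr,\qquad \mathbb E\|F_j-f\|_Q^2\le6tr+4/m^2.$$

The capacity enters the length as $d/t$, whereas the squared error is of order $tr$. Their product is $rd$ at every scale. Chaining over the scales gives our main result.

**Theorem 1.** Let $\mathcal F$ have capacity $d$ on $2m$ points. For every distribution, with probability at least $1-\delta$, simultaneously for all $D\ge1$ and all $\Phi\in\mathcal F^D$,

$$\frac1D\|\hat\Sigma-\Sigma\|_F\le C\left(\sqrt{\kappa\min\{\rho,\hat\rho\}}+\kappa+\sqrt{\frac{\log^3m}{m}}\right). \tag{2}$$

Equivalently, the generalization gap of every energy $\Phi^\top W\Phi$ is at most $D\|W\|_F$ times the right side of (2).

Since $\hat\rho$ is observed, a learner that lowers the redundancy on its training set improves its own guarantee. The next theorem shows that the size of this improvement is correct.

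**Theorem 2.** Let $d\ge\max\{4,2\log D\}$ and $\max\{d/m,D^{-1/2}\}\le\beta\le1/4$. There are a distribution and a class of $\pm1$-valued features with $\log|\mathcal F|\le d$ such that

$$\mathbb E\sup_{\Phi\in\mathcal F^D:\ \rho\le2\beta}\ \frac1{D^2}\|\hat\Sigma-\Sigma\|_F^2\ \ge\ c\,\frac{\beta d+1}{m}.$$

### 2.2 Dimensional Collapse

An embedding suffers dimensional collapse when many eigenvalues of $\Sigma$ are close to zero [10]. Theorem 1 says when whitening on the sample excludes this.

**Corollary 1.** Suppose that $\varepsilon\le1$. On the event of Theorem 1, every $\Phi\in\mathcal F^D$ with $\min\{\|\Sigma-I\|_F^2,\|\hat\Sigma-I\|_F^2\}\le2D$ satisfies

$$\frac1D\|\hat\Sigma-\Sigma\|_F^2\le C\varepsilon=\tilde O\!\left(\frac{d\sqrt D+D}{m}\right).$$

In particular, if $\hat\Sigma=I$, then at most $C\varepsilon D$ eigenvalues of $\Sigma$ lie outside $[1/2,3/2]$.

Both terms are needed in the Frobenius bound, by Theorem 2 with $\beta=D^{-1/2}$. The example behind that theorem, however, creates one large eigenvalue and no small ones. One might hope that about $d+D$ examples at least exclude collapse. They do not.

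To show this, we spread the locations of the training examples across the features using the following code. Each feature stores only a small part of the information, but suitable pairs can recover whether an input belongs to an occupied cell.

**Lemma 4.** Let $h\ge1$ and $V=\mathbb F_2^h$. There are positive integers $s\le(h^2+h)^h$ and $\ell$ with

$$\frac{2^hs}{\ell}\ge\frac{(4/3)^h}{5h},$$

linear maps $A_{b,u}:\mathbb F_2^{V\times[s]}\to\mathbb F_2^\ell$ for $b\in\{0,1\}$ and $u\in V$, and linear functionals $T_{b,u,v,e}:\mathbb F_2^\ell\to\mathbb F_2$, such that

$$T_{0,u,v,e}(A_{0,u}\omega)+T_{1,u+v,v,e}(A_{1,u+v}\omega)=\omega_{v,e}$$

for all $\omega$, all $u,v\in V$, and all $e\in[s]$.

**Theorem 3.** Let $\eta\in(0,1)$, $h\ge1$, and $D=2\cdot4^h$. There are integers $d,m$ with

$$m\ge\frac{\eta\,(4/3)^h}{20h}\,d,\qquad m\ge D^2,\qquad \log m\le C\big(h\log(2h)+\log(1/\eta)\big),$$

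a class of $\pm1$-valued features with $\log|\mathcal F|\le d$, and a distribution for which the following holds with probability at least $0.99$. Some $\Phi\in\mathcal F^D$ satisfies $\|\hat\Sigma-I\|_F\le\eta$, while $D/2$ eigenvalues of $\Sigma$ are at most $\eta$.

Since $\log_4(4/3)>0.207$, we have $m\ge dD^{1/5}$ for fixed $\eta$ and large $D$.

### 2.3 General Discussion

**Relation to $(\vartheta-\tau)$-diversity.** The condition of [5] is that $\frac12\sum_{i\ne j}(\phi_i-\phi_j)^2\ge\vartheta^2$ with probability $\tau$. The left side equals $D\|\Phi\|_2^2-(\sum_i\phi_i)^2$. For features in $[0,1]$ with $\|\Phi\|_2\le A$, it follows that $\langle\Phi(z),\Phi(z')\rangle^2\le DA^2-\vartheta^2$ whenever either input satisfies the condition. For independent $z,z'$, this gives

$$\rho^2=\frac{\mathbb E\langle\Phi(z),\Phi(z')\rangle^2}{D^2}\le\frac{DA^2-\vartheta^2}{D^2}+(1-\tau)^2.$$

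Their diversity thus bounds our redundancy. Their implicit-regression bound concerns rank-one $W$ and can be smaller than (2) in that case. A decorrelation penalty involves $W$ of every rank.

**Scaling and cross-correlations.** Features bounded by a constant $B$ are handled by applying Theorem 1 to $\mathcal F/B$; the constants then depend on $B$. The cross-moment matrix of two views is a block of $\Sigma$ for the stacked features, so (2) applies to it as well.

**Origins of the methods.** Lemma 3 builds on Maurey's sampling argument [11]. That a bounded quadratic form in $D$ bits can be estimated from about $\sqrt D$ of them underlies the classical simulation of one-query quantum algorithms by Aaronson and Ambainis [12]. Lemma 2 uses the randomized multilevel estimator of Rhee and Glynn [13]. Treating each magnitude of $f$ at its own accuracy follows work on optimistic rates [8] and restricted isometries [14, 15]. Lemma 4 adapts the derivative-based retrieval scheme of Woodruff and Yekhanin [16], in the short-query regime studied in [17], with high multiplicities as in [18].

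## 3 Regularized Learning Algorithm

Let $x,y$ be two views embedded by the same $\Phi\in\mathcal F^D$, and let $\Sigma=\mathbb E\,\Phi(x)\Phi(x)^\top$. We add the redundancy penalty to the energy:

$$\mathcal L(\Phi)=\frac1D\Big(\mathbb E\|\Phi(x)-\Phi(y)\|_2^2+\|\Sigma-I\|_F^2\Big). \tag{3}$$

An invariant white embedding has loss $0$, and $\Phi=0$ has loss $1$. When the views have the same marginal, expanding the squares gives

$$D\mathcal L(\Phi)-D=-2\,\mathbb E\langle\Phi(x),\Phi(y)\rangle+\mathbb E\langle\Phi(x),\Phi(x')\rangle^2,$$

where $x'$ is an independent copy of $x$. The right side is the spectral contrastive loss of [6]. The algorithm minimizes $\hat{\mathcal L}$, obtained from (3) by replacing expectations with sample averages.

### 3.1 Upper Bound

**Theorem 4.** Let $\mathcal F$ have capacity $d$ on $4m$ points, and suppose that $\varepsilon\le c$. With probability at least $1-2\delta$, every $\Phi\in\mathcal F^D$ with $\min\{\mathcal L(\Phi),\hat{\mathcal L}(\Phi)\}\le2$ satisfies

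$$|\mathcal L(\Phi)-\hat{\mathcal L}(\Phi)|\le C\sqrt\varepsilon .$$

On this event, for any $\mathcal G\subseteq\mathcal F^D$ with $\inf_{\mathcal G}\mathcal L\le1$, every minimizer $\hat\Phi$ of $\hat{\mathcal L}$ over $\mathcal G$ satisfies

$$\mathcal L(\hat\Phi)-\inf_{\mathcal G}\mathcal L\le C\sqrt\varepsilon=\tilde O\!\left(\sqrt{\frac{d\sqrt D+D}{m}}\right).$$

The set $\mathcal G$ is arbitrary, so the features may share parameters.

### 3.2 Lower Bound

**Theorem 5.** Let $D\ge4$ be a power of $4$, and let $d\ge\max\{50,2\log D\}$. There is a class of $\pm1$-valued features with $\log|\mathcal F|\le d$ and the following property. For every $m$ and every possibly randomized learner with output $\hat\Phi\in\mathcal F^D$, there is a distribution with $\mathcal L^*:=\min_{\mathcal F^D}\mathcal L\le1/400$ under which, with probability at least $1/2$,

$$\mathcal L(\hat\Phi)-\mathcal L^*\ge c\min\left\{1,\sqrt{\frac{d\sqrt D}{m}}\right\}.$$

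If $m\le d\sqrt D/10$, the distribution can be chosen with $\mathcal L^*=0$.

For $D\le d^2$, the two theorems match up to logarithms, as Table 1 shows.

| Analysis | Excess of $\mathcal L$ | Examples for small constant excess |
|---|---|---|
| Coordinatewise contraction [6] | $D\sqrt{d/m}$ | $dD^2$ |
| Entrywise estimation of $\Sigma$ | $D^{1/2}\sqrt{d/m}$ | $dD$ |
| Theorem 4 | $D^{1/4}\sqrt{d/m}$ | $d\sqrt D$ |
| Lower bound, Theorem 5 | $D^{1/4}\sqrt{d/m}$ | $d\sqrt D$ |

*Table 1: Rates for bounded features and $D\le d^2$, with logarithms omitted and the Rademacher complexity of one feature written as $\sqrt{d/m}$. For the spectral contrastive loss, multiply the middle column by $D$.*

## 4 Conclusion

Reducing redundancy lowers the effective capacity of a quadratic EBM from $d$ to $\rho d$ per feature. As a result, decorrelation of $D$ features generalizes from $\tilde\Theta(d\sqrt D+D)$ examples in the worst case, although the embedding may have $dD$ degrees of freedom.

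Several questions remain open. We have not optimized the logarithms, and we do not address the cost of minimizing the objective. For $D>d^2$, Corollary 1 is still tight, but Theorems 4 and 5 no longer match. For the weaker goal of excluding collapse, we place the exponent of $D$ multiplying $d$ between $\log_4(4/3)$ and $1/2$, without determining it.

## References

[1] Y. LeCun, S. Chopra, R. Hadsell, M. Ranzato, F. J. Huang. A tutorial on energy-based learning. In *Predicting Structured Data*, 2006.

[2] J. Zbontar, L. Jing, I. Misra, Y. LeCun, S. Deny. Barlow Twins: Self-supervised learning via redundancy reduction. *ICML*, 2021.

[3] A. Bardes, J. Ponce, Y. LeCun. VICReg: Variance-invariance-covariance regularization for self-supervised learning. *ICLR*, 2022.

[4] M. Cogswell, F. Ahmed, R. Girshick, L. Zitnick, D. Batra. Reducing overfitting in deep networks by decorrelating representations. *ICLR*, 2016.

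[5] F. Laakom, J. Raitoharju, A. Iosifidis, M. Gabbouj. On feature diversity in energy-based models. arXiv:2306.01489, 2023.

[6] J. Z. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.

[7] J. Cui, Q. Zhang, H. Wen, L. Cheng, Y. Wang. A generalization theory for JEPA-based world models. arXiv:2606.27014, 2026.

[8] N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.

[9] N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 1997.

[10] L. Jing, P. Vincent, Y. LeCun, Y. Tian. Understanding dimensional collapse in contrastive self-supervised learning. *ICLR*, 2022.

[11] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[12] S. Aaronson, A. Ambainis. Forrelation: A problem that optimally separates quantum from classical computing. *STOC*, 2015.

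[13] C.-H. Rhee, P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

[14] M. Rudelson, R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 2008.

[15] I. Haviv, O. Regev. The restricted isometry property of subsampled Fourier matrices. *SODA*, 2016.

[16] D. Woodruff, S. Yekhanin. A geometric approach to information-theoretic private information retrieval. *CCC*, 2005.

[17] A. Beimel, Y. Ishai, E. Kushilevitz. General constructions for information-theoretic private information retrieval. *J. Comput. Syst. Sci.*, 2005.

[18] S. Kopparty, S. Saraf, S. Yekhanin. High-rate codes with sublinear-time decoding. *J. ACM*, 2014.

---

# Supplementary Material

## 5 Proofs

### 5.1 Proof of Lemma 1

We have $|f|\le\|a\|_F\|\Phi\|_2^2/D^2\le1$. Let $s=\operatorname{sign}f$. By Cauchy–Schwarz,

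$$Q|f|=D^{-2}\langle a,Q(s\Phi\Phi^\top)\rangle\le\|Q(s\Phi\Phi^\top)\|_F/D.$$

The signs cannot increase this norm. Indeed, for independent $z,z'\sim Q$,

$$\|Q(s\Phi\Phi^\top)\|_F^2=\mathbb E\,s(z)s(z')\langle\Phi(z),\Phi(z')\rangle^2\le\mathbb E\langle\Phi(z),\Phi(z')\rangle^2=D^2r^2.$$

Finally, $Qg^2\le D^{-3}\|a\|_F^2\,\|Q\Phi\Phi^\top\|_{\rm op}\le r$. ∎

### 5.2 Proof of Lemma 2

For $1\le s\le S$, let $\mathcal N_s$ be a $2^{-s}$-cover of size at most $\exp(d4^s)$, clipped to $[-1,1]^{2m}$. Let $\mathcal N_0=\{0\}$, and let $\pi_s\phi$ be a closest point to $\phi$ in $\mathcal N_s$.

The code has a null word of length $1$, decoded as $0$. For each $1\le s\le S$ and $(v,v')\in\mathcal N_s\times\mathcal N_{s-1}$, it has a word of length $2d4^s$, decoded as $4^s(v-v')/3$. This is a code, because

$$e^{-1}+\sum_{s\ge1}\exp\!\big(\tfrac54d4^s-2d4^s\big)\le1 .$$

With probability $3\cdot4^{-s}$, let $U$ be the word $(s,\pi_s\phi,\pi_{s-1}\phi)$. With the remaining probability, let it be the null word. The mean telescopes to $\bar\phi=\pi_S\phi$, which is within $2^{-S}\le1/m$ of $\phi$.

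At level $s$ we have $|\pi_s\phi-\pi_{s-1}\phi|\le3\cdot2^{-s}$, so $|U|\le2^s$. Hence $\mathbb EU^2\le3S$. The expected length is at most $1+6dS\le7dS$. ∎

### 5.3 Proof of Lemma 3

A product of codes, with lengths added, again satisfies $\sum e^{-\mathrm{len}}\le1$. So do the integers when $b$ is given length $2+|b|$.

*The word $G_j$.* Put $k=24S/t$. A word of $\mathcal A_j$ consists of $2k$ words $U_1,\dots,U_k,V_1,\dots,V_k$ from Lemma 2 and $k^2$ integers $B_{pq}$. With pointwise products, it is decoded as

$$\frac1{k^2}\sum_{p,q=1}^kB_{pq}U_pV_q .$$

The word does not record feature indices, so the code does not depend on $D$, $\Phi$ or $a$.

Draw $I_1,\dots,I_k,J_1,\dots,J_k$ independently and uniformly from $[D]$. Given these indices, draw the following independently:

- $U_p$ and $V_q$, the random words of Lemma 2 for $\phi_{I_p}$ and $\phi_{J_q}$;
- $B_{pq}$, the unbiased random rounding of $a_{I_pJ_q}$ to an adjacent integer.

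Let $G_j$ be the resulting word, and put $Y_{pq}=B_{pq}U_pV_q$. Then $\mathbb EY_{pq}=f$, so $\mathbb EG_j=f$.

Since $\mathbb Ea_{I_pJ_q}^2\le1$, we have $\mathbb E|B_{pq}|\le1$ and $\mathbb EB_{pq}^2\le5/4$. Therefore

$$\mathbb E\,\mathrm{len}(G_j)\le14kdS+3k^2\le CS^2(d/t+1/t^2).$$

Fix a point, and define $g$ from $\bar\Phi$ as in Lemma 1. Lemma 2 gives $\mathbb EY_{pq}^2\le\frac54(3S)^2\le12S^2$. For $q\ne q'$,

$$\operatorname{Cov}(Y_{pq},Y_{pq'})\le\mathbb E\Big[U_p^2\,\big((a\bar\Phi)_{I_p}/D\big)^2\Big]\le3Sg^2.$$

By symmetry of $a$, the same bound holds for two terms that share only $q$. Terms that share neither $p$ nor $q$ are independent. Thus

$$\operatorname{Var}G_j\le\frac{12S^2}{k^2}+\frac{6Sg^2}{k}\le\frac{t^2+tg^2}{4}. \tag{4}$$

Averaging over the points and using $Qg^2\le r$ proves the bound for $G_j$.

*The word $F_j$.* Let $n$ be the least odd integer that is at least $16\log m$. A word of $\mathcal B_j$ is a list of $n$ words of $\mathcal A_j$. To decode it, take their pointwise median $M$, apply the soft threshold $\psi_t(x)=\operatorname{sign}(x)(|x|-t)_+$, and clip to $[-1,1]$. Let $F_j$ consist of $n$ independent copies of $G_j$. Its expected length is at most $CS^3(d/t+1/t^2)$.

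At a fixed point, (4) and Chebyshev's inequality show that each copy is within $t+\sqrt t\,g$ of $f$ with probability at least $3/4$. By Hoeffding's inequality, so is $M$, except with probability $e^{-n/8}\le m^{-2}$.

In the good case, write $M=f+e_1+e_2$ with $|e_1|\le t$ and $|e_2|\le\sqrt t\,g$. If $f\ge0$, then $\psi_t(f+e_1)\in[(f-2t)_+,f]$, and the case $f<0$ is symmetric. The map $\psi_t$ is $1$-Lipschitz, and clipping cannot increase the error because $|f|\le1$. Hence

$$|F_j-f|^2\le\big(\min\{|f|,2t\}+\sqrt t\,g\big)^2\le4t|f|+2tg^2.$$

In the other case, $|F_j-f|^2\le4$. Averaging over the points and applying Lemma 1 completes the proof. ∎

### 5.4 Proof of Theorem 1

*Step 1: one event for all words.* Fix points $z_1,\dots,z_m,z'_1,\dots,z'_m$. For independent uniform signs $\sigma_i$, define the linear functional

$$X(v)=\frac1m\sum_{i=1}^m\sigma_i\big(v(z_i)-v(z_i')\big).$$

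Hoeffding's inequality gives $\Pr\big(X(v)>\|v\|_Q\sqrt{8x/m}\big)\le e^{-x}$ for $x>0$.

Let $\mathcal B_{-1}$ contain only the zero vector, with length $0$. Consider the $2S+2$ products $\mathcal B_{j-1}\times\mathcal B_j$ and $\mathcal B_j\times\mathcal A_j$, for $0\le j\le S$. Put $\Lambda=\log((2S+2)/\delta)$. By a union bound, with probability at least $1-\delta$, every pair $(v,w)$ in each of these products satisfies

$$X(w-v)\le\|w-v\|_Q\sqrt{\frac{8(\mathrm{len}(v)+\mathrm{len}(w)+\Lambda)}{m}}. \tag{5}$$

*Step 2: chaining.* Fix signs for which (5) holds. Take any $D,\Phi,a$ as in Lemma 3; they may depend on the signs. Let $r_*=\max\{r,1/m\}$ and $t_j=2^{-j}$. Let $J$ be the least $j\ge0$ with $t_j\le r_*$. Then $J\le S$, and $t_j\ge r_*/2$ for all $j\le J$.

Put $F_{-1}=0$. Since $G_J$ is unbiased,

$$X(f)=\sum_{j=0}^J\mathbb EX(F_j-F_{j-1})+\mathbb EX(G_J-F_J),$$

where the expectations are over the random words only.

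By Lemma 3, an increment ending at level $j$ has expected squared norm at most $Ct_jr_*$. For the first increment we use $\|f\|_Q^2\le Q|f|\le r$, and for the last we use $t_J\le r_*$. The two words in the increment have expected total length at most $CS^3(d/t_j+1/t_j^2)$. By (5) and Cauchy–Schwarz,

$$X(f)\le\frac C{\sqrt m}\sum_{j=0}^J\Big(S^{3/2}\sqrt{r_*d}+S^{3/2}\sqrt{r_*/t_j}+\sqrt{t_jr_*\Lambda}\Big)\le C\left(\sqrt{r_*\kappa}+\sqrt{\frac{\log^3m}{m}}\right). \tag{6}$$

Here the first term is repeated at most $S+1$ times, and the other two form geometric series.

The supremum of $X(f)$ over $a$ equals

$$\frac1D\Big\|\frac1m\sum_i\sigma_i\big(\bar\Phi\bar\Phi^\top(z_i)-\bar\Phi\bar\Phi^\top(z_i')\big)\Big\|_F .$$

Replacing $\bar\Phi$ by $\Phi$ changes this quantity by at most $4/m$, and changes $r$ by at most $2/m$.

*Step 3: removing the signs.* Now let the points be two independent samples, with empirical matrices $\hat\Sigma$ and $\hat\Sigma'$. Swapping $z_i$ with $z'_i$ preserves both their joint law and $\hat\Sigma+\hat\Sigma'$. Write $e'=\|\hat\Sigma-\hat\Sigma'\|_F/D$. The pooled redundancy $\|\hat\Sigma+\hat\Sigma'\|_F/(2D)$ is at most $\hat\rho+e'/2$. By (6), with probability at least $1-\delta$, for all $D$ and $\Phi$,

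$$e'\le C\Big(\sqrt{(\hat\rho+e'+1/m)\kappa}+\sqrt{\log^3m/m}\Big).$$

Using $\kappa\ge1/m$ and $C\sqrt{e'\kappa}\le e'/2+C^2\kappa/2$, we obtain

$$e'\le b(\hat\rho):=C\Big(\sqrt{\hat\rho\kappa}+\kappa+\sqrt{\log^3m/m}\Big). \tag{7}$$

*Step 4: removing the second sample.* Let $e=\|\hat\Sigma-\Sigma\|_F/D$. Suppose that, for the first sample, some $\Phi$ has $e>b(\hat\rho)+2/\sqrt m$. Choose the first such $\Phi$ in a fixed enumeration.

For this $\Phi$, we have $\mathbb E\|\hat\Sigma'-\Sigma\|_F^2/D^2\le1/m$ over the second sample. By Markov's inequality, (7) then fails with conditional probability at least $3/4$. Such a first sample therefore has probability at most $4\delta/3$.

Replacing $\delta$ by $3\delta/4$ proves (2) with $\hat\rho$. To obtain it with $\rho$, substitute $\hat\rho\le\rho+e$ and absorb $\sqrt{e\kappa}$ as in Step 3. ∎

### 5.5 Proof of Theorem 2

Let $q=\lfloor d/2\rfloor$ and $z=(j,\xi)$. The cell $j$ takes each value in $[q]$ with probability $\beta/q$, and is $0$ otherwise. Independently, $\xi$ is uniform on $\{\pm1\}^D$.

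For $B\subseteq[q]$, let $\phi_i^B(z)=1$ if $j\in B$, and $\phi_i^B(z)=\xi_i$ otherwise. There are at most $D2^q\le e^d$ such features. For $\Phi^B=(\phi_i^B)_{i\le D}$, every off-diagonal entry of $\Sigma$ is $P(B)\le\beta$. Hence $\rho\le\beta+D^{-1/2}\le2\beta$.

For $B=\varnothing$, we have $\mathbb E\|\hat\Sigma-\Sigma\|_F^2/D^2=(1-1/D)/m$.

Next, let $B$ consist of the cells in $[q]$ whose sample count is below the mean $\lambda=m\beta/q\ge2$. Such a count $N$ is binomial, with variance $v\ge\lambda/2\ge1$ and fourth central moment at most $v+3v^2\le4v^2$. Hölder's inequality gives $\mathbb E|N-\lambda|\ge\sqrt v/2$. With $\hat P$ the empirical measure,

$$\mathbb E\big[P(B)-\hat P(B)\big]=\frac q{2m}\,\mathbb E|N-\lambda|\ge c\sqrt{\beta d/m}.$$

By Cauchy–Schwarz, $\|\Sigma-\hat\Sigma\|_F/D\ge D^{-2}\sum_{i\ne l}(\Sigma-\hat\Sigma)_{il}$. Given the cells of the sample, the right side has mean $(1-1/D)(P(B)-\hat P(B))$. Jensen's inequality now gives the lower bound $c\beta d/m$ on the expected square. Combining the two choices of $B$ proves the theorem. ∎

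### 5.6 Proof of Corollary 1

The hypothesis gives $\min\{\rho,\hat\rho\}\le3/\sqrt D$. Squaring (2) and multiplying by $D$ yields

$$\frac1D\|\hat\Sigma-\Sigma\|_F^2\le C\Big(\kappa\sqrt D+\kappa^2D+\frac{D\log^3m}{m}\Big)\le C(\varepsilon+\varepsilon^2)\le C\varepsilon.$$

Each eigenvalue outside $[1/2,3/2]$ contributes at least $1/4$ to $\|\Sigma-I\|_F^2$. ∎

### 5.7 Proof of Lemma 4

All polynomials are over $\mathbb F_2$. Define the Hasse derivatives by $P(X+Y)=\sum_\alpha P^{(\alpha)}(X)Y^\alpha$. They satisfy $(P^{(\alpha)})^{(\alpha')}=\binom{\alpha+\alpha'}{\alpha}P^{(\alpha+\alpha')}$. Put

$$k=h^2,\qquad \Delta=2k+h,\qquad w=\frac{3k+h}{2}+1,\qquad s=\binom{k+h}{h},\qquad \ell=\binom{w+h}{h+1}.$$

Identify $[s]$ with the multi-indices $e\in\mathbb N^h$ satisfying $|e|\le k$.

*Encoding.* For $v\in V$ and $|e|\le k$, let

$$B_{v,e}(X)=\prod_{i=1}^h(X_i^2+X_i)^{e_i}(1+v_i+X_i).$$

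Its degree is at most $\Delta$. For $v'\in V$, the expansion of $B_{v,e}(v'+Y)$ is $\mathbf 1[v=v']Y^e$ plus terms of degree greater than $|e|$. By triangularity, there is a unique linear combination $P$ of these polynomials with $P^{(e)}(v)=\omega_{v,e}$ for all $v,e$. It depends linearly on $\omega$.

Let $\tilde P(X_0,X)=X_0^\Delta P(X/X_0)$. Define $A_{b,u}\omega$ to be the list of the $\ell$ derivatives of $\tilde P$ of order less than $w$, evaluated at $(b,u)$.

*Decoding.* Fix $u,v,e$. The polynomial $H=\tilde P^{(0,e)}$ is homogeneous of degree $\Delta-|e|$, and $H(1,v)=\omega_{v,e}$. Consider

$$R(\lambda)=H\big((0,u)+\lambda(1,v)\big).$$

It has degree at most $\Delta-|e|$, and its coefficient of $\lambda^{\Delta-|e|}$ is $\omega_{v,e}$.

By Taylor expansion, $R$ modulo $\lambda^{w-|e|}$ is a linear function of $A_{0,u}\omega$. Likewise, $R$ modulo $(\lambda+1)^{w-|e|}$ is a linear function of $A_{1,u+v}\omega$. Since $\Delta+|e|\le3k+h<2w$, we have $\deg R<2(w-|e|)$. The Chinese remainder theorem therefore expresses $R$ as a sum of linear functions of the two residues. Extracting the stated coefficient defines the two functionals.

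*Size.* Since $k\le w\le\frac32h(h+1)$,

$$\frac s\ell=\frac{h+1}{w}\prod_{i=1}^h\frac{k+i}{w+i}\ge\frac2{3h}\Big(\frac kw\Big)^h\ge\frac{2}{3h}\Big(\frac23\Big)^h\Big(1+\frac1h\Big)^{-h}\ge\frac{(2/3)^h}{5h}.\qquad∎$$

### 5.8 Proof of Theorem 3

Take the objects of Lemma 4, and set

$$t=\lceil400D^2/\eta^3\rceil,\qquad d=t\ell,\qquad m=\lfloor\eta2^hst/2\rfloor.$$

Then $m\ge\eta2^hst/4\ge100D^2/\eta^2$. The stated bounds on $m$ follow from this and Lemma 4.

*The class.* An input is $z=(v,e,p,\xi)$, uniform on $V\times[s]\times[t]\times\{\pm1\}^{V\times\mathbb F_2}$. We call $(v,e,p)$ its cell. For $(a,b,u)\in V\times\{0,1\}\times V$ and a table $\alpha\in(\mathbb F_2^\ell)^t$, define

$$\phi_{a,b,u,\alpha}(z)=(-1)^{\langle a,v\rangle}\ \xi\big(u+bv,\ T_{b,u,v,e}(\alpha_p)\big).$$

The class of these features satisfies $\log|\mathcal F|\le\log D+t\ell\log2\le d$.

*The embedding.* Given the sample, let $\omega^p_{v,e}=1$ if the cell $(v,e,p)$ contains a sample point, and $\omega^p_{v,e}=0$ otherwise. For each of the $D$ triples $(a,b,u)$, choose the table $\alpha_p=A_{b,u}\omega^p$. The embedding has the form

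$$\Phi(z)=\chi(v)\otimes\Psi(z),\qquad \chi(v)=\big((-1)^{\langle a,v\rangle}\big)_{a\in V},$$

where $\Psi$ is indexed by $(b,u)$.

The coordinates $\Psi_{0,u}$ and $\Psi_{1,u+v}$ both read row $u$ of $\xi$. By Lemma 4, they read different entries in an occupied cell and the same entry in an empty cell. Different pairs read different rows.

*The sample matrix.* The tables depend only on the cells of the sample, and every sample point lies in an occupied cell. Given these cells, the vectors $\Psi(z_i)$ are therefore independent and uniform on $\{\pm1\}^{2^{h+1}}$. It follows that the vectors $\Phi(z_i)$ are i.i.d. with second moment $I$. Hence $\mathbb E\|\hat\Sigma-I\|_F^2\le D^2/m$. By Markov's inequality, $\|\hat\Sigma-I\|_F\le\eta$ with probability at least $0.99$.

The vectors $2^{-h/2}\chi(v)$ form an orthonormal basis. In this basis, both $\hat\Sigma$ and $\Sigma$ are block diagonal, with one block for each $v$. If $m_v$ sample points have first coordinate $v$, the corresponding block of $\hat\Sigma$ has diagonal entries $2^hm_v/m$. On the event above, $m_v\le2m/2^h\le\eta st$.

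*The population matrix.* Let $\eta_v\le m_v/(st)\le\eta$ be the fraction of occupied cells among those with first coordinate $v$. The corresponding block of $\Sigma$ is $\mathbb E[\Psi\Psi^\top\mid v]$. It is a direct sum of $2^h$ copies of

$$\begin{pmatrix}1&1-\eta_v\\1-\eta_v&1\end{pmatrix},$$

whose eigenvalues are $\eta_v$ and $2-\eta_v$. Thus half of the eigenvalues of $\Sigma$ are at most $\eta$. ∎

### 5.9 Proof of Theorem 4

The class $\{(x,y)\mapsto(\phi(x)-\phi(y))/2:\phi\in\mathcal F\}$ has capacity $d$ on $2m$ pairs. Apply Theorem 1 to this class with a single feature. With probability at least $1-\delta$, the true and empirical means of $(\phi(x)-\phi(y))^2$ differ by at most $C\sqrt\kappa\le C\sqrt\varepsilon$ for every $\phi$. Averaging over the features gives the same bound for the first term of (3).

With probability at least $1-\delta$, the conclusion of Corollary 1 holds for $\mathcal F$ and the first views. Suppose that $\min\{\mathcal L(\Phi),\hat{\mathcal L}(\Phi)\}\le2$. Put $u=\|\Sigma-I\|_F/\sqrt D$ and $\hat u=\|\hat\Sigma-I\|_F/\sqrt D$. Then $\min\{u,\hat u\}\le\sqrt2$, so the corollary gives $|u-\hat u|\le C\sqrt\varepsilon$. Hence $|u^2-\hat u^2|\le C\sqrt\varepsilon$, which proves the first assertion.

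Choose $c$ so that this uniform gap is at most $1/2$. For any $\Phi\in\mathcal G$ with $\mathcal L(\Phi)\le3/2$, we have $\hat{\mathcal L}(\hat\Phi)\le\hat{\mathcal L}(\Phi)\le2$. The first assertion applies to both $\Phi$ and $\hat\Phi$, and gives $\mathcal L(\hat\Phi)\le\mathcal L(\Phi)+C\sqrt\varepsilon$. Take the infimum over $\Phi$. ∎

### 5.10 Proof of Theorem 5

*The class.* Write $D=4^h$, $q=\lfloor d/2\rfloor\ge25$, and $\beta=1/(10\sqrt D)$. For $i,\xi\in\mathbb F_2^{2h}$, let

$$\chi_i(\xi)=(-1)^{\langle i,\xi\rangle},\qquad B(\xi)=(-1)^{\xi_1\xi_2+\dots+\xi_{2h-1}\xi_{2h}}.$$

Factoring over the $h$ pairs of coordinates shows that $\hat B(i):=\mathbb E_\xi B\chi_i=\pm D^{-1/2}$, and that $\hat B(0)=D^{-1/2}$.

Let $\mathrm{dist}$ denote normalized Hamming distance. By the Gilbert–Varshamov bound, there is a set $\mathcal K\subseteq\{\pm1\}^q$ with $|\mathcal K|\ge e^{q/8}$ and pairwise distances at least $1/4$. An input is $x=(j,s,\xi)\in[q]\times\{-1,0,1\}\times\mathbb F_2^{2h}$. For $\zeta\in\mathcal K$ and $i\in\mathbb F_2^{2h}$, define

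$$\phi_{i,\zeta}(j,s,\xi)=\begin{cases}1,&s=\zeta_j,\\ \chi_i(\xi)\,B(\xi)^{(1-\zeta_j)/2},&s\ne\zeta_j.\end{cases}$$

Then $\log|\mathcal F|\le\log D+q\log2\le d$.

*The distributions.* Put $\nu=\min\{1,\sqrt{q/(32m\beta)}\}$. For $\theta\in\mathcal K$, define $P_\theta$ as follows. The variables $j$ and $\xi$ are independent and uniform. Given them, $s=0$ with probability $1-\beta$, and $s=\pm1$ with probability $\frac\beta2(1\mp\nu\theta_j)$. The second view is $y=x$. As the features are $\pm1$-valued,

$$\mathcal L(\Phi)=\frac1D\sum_{a\ne b}\Sigma_{ab}^2.$$

*Correlations.* Two features with the same codeword $\zeta$ and indices $i\ne l$ have correlation

$$P_\theta(s=\zeta_j)=\frac\beta2\big(1-\nu+2\nu\,\mathrm{dist}(\theta,\zeta)\big).$$

This equals $r_0=\frac\beta2(1-\nu)$ when $\zeta=\theta$. Otherwise it is at least $r_1=\frac\beta2(1-\nu/2)$. A repeated feature has correlation $1\ge r_1$.

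Now consider $\phi_{i,\zeta}$ and $\phi_{l,\zeta'}$ with $\gamma=\mathrm{dist}(\zeta,\zeta')\ge1/4$. Given $s=0$, their correlation is

$$(1-\gamma)\mathbf 1[i=l]+\gamma\hat B(i+l),$$

which has absolute value at least $1/(4\sqrt D)$. Their unconditional correlation therefore has absolute value at least

$$\frac{1-\beta}{4\sqrt D}-\beta\ge\beta\ge r_1.$$

Thus every pair of features has absolute correlation at least $r_0$, and at least $r_1$ unless both use the codeword $\theta$. The optimum is attained by $(\phi_{i,\theta})_i$, and $\mathcal L^*=(D-1)r_0^2\le1/400$.

If at most half of the features in $\Phi$ use $\theta$, then at least three quarters of the pairs have absolute correlation at least $r_1$. In that case,

$$\mathcal L(\Phi)-\mathcal L^*\ge\tfrac34(D-1)(r_1^2-r_0^2)\ge\tfrac3{64}(D-1)\beta^2\nu\ge c\nu. \tag{8}$$

*Testing.* Let $P_0$ be the distribution obtained by setting $\nu=0$. Then $\mathrm{KL}(P_\theta\|P_0)\le\chi^2(P_\theta\|P_0)=\beta\nu^2$. For uniform $\theta\in\mathcal K$, the mutual information between $\theta$ and the sample is therefore at most $m\beta\nu^2\le q/32$. By Fano's inequality, every estimator of $\theta$ errs with probability at least

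$$1-\frac{q/32+\log2}{q/8}\ge\frac12.$$

Apply this to the estimator that returns a codeword used most often in $\hat\Phi$. When it errs, at most half of the features use $\theta$. Hence, for some $\theta$, inequality (8) holds for $\hat\Phi$ with probability at least $1/2$.

Finally, $\nu\ge c\min\{1,(d\sqrt D/m)^{1/2}\}$. If $m\le d\sqrt D/10$, then $\nu=1$, so $r_0=0$ and $\mathcal L^*=0$. ∎
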